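\documentclass[final,reqno]{siamltex1213}
\usepackage{amsmath,amssymb}

\title{The exact cost of pivoting mistakes in Gaussian elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Gaussian elimination (GE) is used for low rank approximation, its pivots usually come from a partial search and may be far from the largest available. We determine what these mistakes cost. Given bounds on the singular values of a matrix and on the size of each pivot relative to the spectral norm of the residual, we find the exact worst-case residual after $k$ steps. For the usual entrywise notion of pivot quality, this yields the complete list of power-law bounds on the growth factor and on the approximation error. We then evaluate the worst case when the spectral qualities are distributed like a random variable $\beta$. The growth is $k^{\lambda+o(1)}$, where $\mathbb{E}\,\beta^{1/(2\lambda)}=1/2$, with no moment assumption on the mistakes. Finally, we show that for any pivoting strategy, correcting arbitrary mistakes is equivalent to revealing rank.
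\end{abstract}

\section{Introduction}
Let $A$ be a real or complex matrix and put $A^{(0)}=A$. Step $t$ of Gaussian elimination (GE) selects a nonzero pivot $p_t=A^{(t-1)}_{i_tj_t}$ and forms the residual
\begin{equation}
A^{(t)}=A^{(t-1)}-A^{(t-1)}_{:,j_t}A^{(t-1)}_{i_t,:}\big/p_t .
\label{eq:step}
\end{equation}
The matrix $A-A^{(k)}$ has rank $k$, and $A^{(k)}$ vanishes in the $k$ pivot rows and columns. This iteration underlies adaptive cross approximation~\cite{Bebendorf} and the low rank approximation of bivariate functions~\cite{TT}. In such applications it is too expensive to locate the largest entry of every residual, so smaller pivots are accepted. Randomized pivot searches do the same~\cite{DG,MG}.

Townsend~\cite{Townsend} called such pivots {\em mistakes}. By extending Wilkinson's determinant argument~\cite{Wilkinson}, he showed that their effect fades. If pivot $t$ is a fraction $\beta_t$ of the largest entry, then it enters his bound on $A^{(k)}$ only through the factor $\beta_t^{-1/(k-t)}$, for $1<t<k$. He also suggested that robustness to mistakes may be related to the rank-revealing properties of a pivoting strategy.

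Much has since been learned about GE without mistakes. Bisain, Edelman, and Urschel~\cite{BEU} improved Wilkinson's bound, and Shah and Urschel~\cite{SU} proved that the worst growth under complete pivoting is quasi-polynomial. Cortinovis, Kressner, and Massei~\cite{CKM} bounded the entries of $A^{(k)}$ by $4^k\sigma_{k+1}(A)$ times a growth factor. With mistakes allowed, Gilles~\cite{Gilles} showed that if every $\beta_t\geq\beta$, then one of the first $k$ residuals has entries bounded by $\beta^{-1}(\sigma_1(A)\cdots\sigma_k(A))^{1/k}$. These results leave open how large the residual can really be for a given sequence of mistakes.

Here, we answer this question. Theorem~\ref{thm:exact} gives the worst case exactly, for every $k$, every sequence of mistakes, and every singular value profile, when pivots are compared with the spectral norm. Theorem~\ref{thm:entry} transfers the answer to the entrywise setting of~\cite{Townsend}, where it determines precisely which exponents can replace $1/(k-t)$. Theorem~\ref{thm:law} evaluates the answer when the mistakes have a limiting distribution. Section~\ref{sec:rank} confirms the suggested connection with rank revelation.

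\section{Pivot quality and the worst residual}
We write $\|A\|_{\max}$ for the largest absolute entry of $A$, $\|A\|_2$ for its spectral norm, and $x_+=\max(x,0)$. The entrywise analogue of the $j$th singular value is
\[
\varepsilon_j(A)=\inf\{\|A-R\|_{\max}:\ \operatorname{rank}R<j\}.
\]
Note that $\varepsilon_1(A)=\|A\|_{\max}$ and $\varepsilon_j(A)\leq\sigma_j(A)$.

\begin{definition}[Worst residual]
Let $a_1\geq\cdots\geq a_{k+1}>0$ and $\beta=(\beta_1,\ldots,\beta_k)\in[0,1]^k$. The pivots have {\em spectral quality} $\beta$ if $|p_t|\geq\beta_t\|A^{(t-1)}\|_2$ for all $t$, and {\em entrywise quality} $\beta$ if $|p_t|\geq\beta_t\|A^{(t-1)}\|_{\max}$ for all $t$. We set
\begin{align*}
W(a,\beta)&=\sup\{\|A^{(k)}\|_2:\ \sigma_j(A)\leq a_j\text{ for }j\leq k+1,\text{ spectral quality }\beta\},\\
W_{\max}(a,\beta)&=\sup\{\|A^{(k)}\|_{\max}:\ \varepsilon_j(A)\leq a_j\text{ for }j\leq k+1,\text{ entrywise quality }\beta\},
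\end{align*}
where the suprema run over matrices of all sizes and all choices of $k$ pivots.
\end{definition}

The value $\beta_t=0$ permits any nonzero pivot at step $t$. When all $a_j=1$ we write $W(\beta)$ and $W_{\max}(\beta)$. The latter is the largest possible intermediate growth factor $\rho_k(A)=\|A^{(k)}\|_{\max}/\|A\|_{\max}$ of~\cite{Townsend}.

Spectral quality separates the effect of mistakes from the growth that complete pivoting already has. It is also the natural notion for deflation with approximate singular vectors.\footnote{Wedderburn's rank reduction~\cite{CFG} replaces $A$ by $A-Avu^*A/(u^*Av)$ for unit vectors $u$ and $v$. The residual annihilates the vectors used earlier. Orthogonalizing against them and renormalizing therefore leaves each step unchanged and does not decrease $|u^*Av|$. The process is thus GE in a pair of orthonormal bases, and $W$ is its exact worst case too.}

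Our formulas are stated in terms of the following walks.

\begin{definition}[Histories and admissible exponents]
A {\em history} is a sequence $\pi=(n_0,\ldots,n_k)$ of nonnegative integers with $n_0\leq k+1$, $n_k\geq1$, and $|n_t-n_{t-1}|\leq1$. Its {\em load} at step $t$ is
\[
c_t=n_t-(n_{t-1}-1)_+\in\{0,1,2\}.
\]
A pair of nonnegative vectors $y=(y_1,\ldots,y_k)$ and $z=(z_1,\ldots,z_{k+1})$ with $\sum_jz_j=1$ is {\em admissible} if every history satisfies
\begin{equation}
\sum_{t=1}^ky_tc_t\geq\sum_{j>n_0}z_j .
\label{eq:adm}
\end{equation}
\end{definition}

One should think of $n_t$ as the number of singular values of $A^{(t)}$ above a fixed level. A perfect pivot removes one of them, if there are any. The load is the amount by which step $t$ falls short of this. Admissibility can be checked by a shortest path computation on $\mathcal{O}(k^2)$ vertices.

\section{Gaussian elimination with prescribed mistakes}
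We use the conventions $0^0=1$ and $0^{-y}=\infty$ for $y>0$.

\begin{theorem}
For every $k\geq1$, $a_1\geq\cdots\geq a_{k+1}>0$, and $\beta\in[0,1]^k$,
\begin{equation}
W(a,\beta)=\min_{(y,z)\text{ admissible}}\ \prod_{j=1}^{k+1}a_j^{z_j}\prod_{t=1}^k\beta_t^{-y_t}.
\label{eq:exact}
\end{equation}
Equivalently, $\log W(a,\beta)$ is the supremum of the numbers $\mu$ for which the histories can be given weights $x_\pi\geq0$ such that
\begin{equation}
\mu-\!\!\sum_{\pi:\,n_0(\pi)<j}\!\!x_\pi\leq\log a_j\quad(j\leq k+1),\qquad
\sum_\pi x_\pi c_t(\pi)\leq\log\frac1{\beta_t}\quad(t\leq k).
\label{eq:primal}
\end{equation}
When $W(a,\beta)$ is finite, it is attained by a real $(k+1)\times(k+1)$ matrix.
\label{thm:exact}
\end{theorem}

We first describe what a single step can do. The lemma is Thompson's theorem on the singular values of submatrices~\cite{Thompson}, applied to the inverse matrix.

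\begin{lemma}
Let $S$ be an invertible $m\times m$ matrix with singular values $\sigma_i$ and $S_{11}\neq0$. Let $S'$ be the Schur complement of $S_{11}$, with singular values $\sigma_i'$. Then,
\begin{equation}
\sigma_{i+1}\leq\sigma'_i\quad(1\leq i\leq m-1),\qquad \sigma'_{i+1}\leq\sigma_i\quad(1\leq i\leq m-2),
\label{eq:inter}
\end{equation}
and
\begin{equation}
\log\frac{\|S\|_2}{|S_{11}|}=\sum_{i=1}^{m-1}\left(\log\sigma_i'-\log\sigma_{i+1}\right).
\label{eq:det}
\end{equation}
Conversely, given a real invertible $S'$ and numbers $\sigma_1\geq\cdots\geq\sigma_m>0$ satisfying~\eqref{eq:inter}, there is a real $S$ with these singular values and Schur complement $S'$.
\label{lem:step}
\end{lemma}

\begin{proof}
The matrices $S$ and $0\oplus S'$ differ by a matrix of rank one, which gives~\eqref{eq:inter}. The identity $\det S=S_{11}\det S'$ gives~\eqref{eq:det}.

For the converse we use a standard fact~\cite[Sec.~4.3]{HJ}. If a real symmetric matrix $H$ has eigenvalues $\lambda_i$, and $\mu_1\geq\lambda_1\geq\mu_2\geq\cdots\geq\mu_n\geq\lambda_n$, then $H+ww^T$ has eigenvalues $\mu_i$ for some real vector $w$.

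Let $T'=(S')^{-1}$ have singular values $g_1\geq\cdots\geq g_{m-1}$, and put $f_i=1/\sigma_{m+1-i}$. Then~\eqref{eq:inter} says that $f_i\geq g_i$ for $i\leq m-1$ and $g_i\geq f_{i+2}$ for $i\leq m-2$. The numbers $h_i=\max(g_i,f_{i+1})$ therefore satisfy
\[
h_1\geq g_1\geq h_2\geq\cdots\geq h_{m-1}\geq g_{m-1},\qquad f_1\geq h_1\geq f_2\geq\cdots\geq h_{m-1}\geq f_m>0.
\]
By the stated fact we can prepend a column to $T'$ to obtain singular values $h_i$, and then a row to obtain a matrix $T$ with singular values $f_i$. For $S=T^{-1}$ we have $S_{11}=\det T'/\det T\neq0$, and the Schur complement of $S_{11}$ is $(T')^{-1}=S'$.
\end{proof}

{\em Proof of Theorem~\ref{thm:exact}.}
The proof consists of an upper bound, a construction, and the observation that they are dual to each other.

{\em Upper bound.} Let $A$ and its pivots be as in the definition of $W$, with $A^{(k)}\neq0$. Let $u$ and $v$ be leading left and right singular vectors of $A^{(k)}$. They vanish at the pivot rows and columns, respectively, so
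\[
P=[e_{i_1},\ldots,e_{i_k},u],\qquad Q=[e_{j_1},\ldots,e_{j_k},v]
\]
have orthonormal columns. By~\eqref{eq:step}, $P^*A^{(t)}Q$ is the result of $t$ steps of GE on $P^*AQ$ with the diagonal pivots $p_1,\ldots,p_t$. Let $M_t$ be its trailing block of order $k+1-t$. Then $M_k=\|A^{(k)}\|_2=:e^\mu$, every $M_t$ is invertible, $\sigma_j(M_0)\leq a_j$, and $|p_t|\geq\beta_t\|M_{t-1}\|_2$.

For $h\in\mathbb{R}$, let $n_t(h)$ be the number of singular values of $M_t$ that exceed $e^h$. By~\eqref{eq:inter}, $|n_t(h)-n_{t-1}(h)|\leq1$, so these numbers form a history whenever $h<\mu$. For every $h$, the quantity $c_t(h)=n_t(h)-(n_{t-1}(h)-1)_+$ counts the indices $i$ with $\sigma_{i+1}(M_{t-1})\leq e^h<\sigma_i(M_t)$. Hence,~\eqref{eq:det} gives
\[
\int_{-\infty}^{\infty}c_t(h)\,dh=\log\frac{\|M_{t-1}\|_2}{|p_t|}\leq\log\frac1{\beta_t}.
\]
Now let $(y,z)$ be admissible and integrate~\eqref{eq:adm} over $h<\mu$. Since $n_0(h)<j$ exactly when $h\geq\log\sigma_j(M_0)$, we obtain
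\[
\sum_ty_t\log\frac1{\beta_t}\geq\sum_jz_j\big(\mu-\log\sigma_j(M_0)\big)_+\geq\mu-\sum_jz_j\log a_j,
\]
where terms with $y_t=0$ are omitted. This proves ``$\leq$'' in~\eqref{eq:exact}.

{\em Construction.} Suppose that $\mu$ and $(x_\pi)$ satisfy~\eqref{eq:primal}. Write $x\{\cdot\}$ for the total weight of the histories with a given property, and define
\[
s_i^{(t)}=\mu-x\{n_t<i\},\qquad 0\leq t\leq k,\quad 1\leq i\leq k+1-t.
\]
These numbers are nonincreasing in $i$, with $s_1^{(k)}=\mu$ and $s_j^{(0)}\leq\log a_j$. A history changes by at most one in each step, so
\[
s^{(t-1)}_{i+1}\leq s^{(t)}_i,\qquad s^{(t)}_{i+1}\leq s^{(t-1)}_i .
\]
Starting from $M_k=e^\mu$, we can therefore apply Lemma~\ref{lem:step} repeatedly to construct real matrices $M_{k-1},\ldots,M_0$. Here $M_t$ has singular values $\exp s_i^{(t)}$, and it is the Schur complement of the leading entry $p_t$ of $M_{t-1}$. By~\eqref{eq:det},
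\[
\log\frac{\|M_{t-1}\|_2}{|p_t|}=\sum_{i=1}^{k+1-t}x\{n_{t-1}\leq i\leq n_t\}\leq\sum_\pi x_\pi c_t(\pi)\leq\log\frac1{\beta_t},
\]
because exactly $c_t$ positive integers $i$ satisfy $n_{t-1}\leq i\leq n_t$. Thus the diagonal pivots of $A=M_0$ have spectral quality $\beta$, and $W(a,\beta)\geq e^\mu$.

{\em Duality.} Maximizing $\mu$ subject to~\eqref{eq:primal} is a finite linear program, in which the constraints with $\beta_t=0$ are absent. It is feasible, as one can take $x=0$ and $\mu=\log a_{k+1}$. Attach multipliers $z_j$ and $y_t$ to the two groups of constraints. The dual program is to minimize $\sum_jz_j\log a_j+\sum_ty_t\log(1/\beta_t)$ over the admissible pairs that have $y_t=0$ whenever $\beta_t=0$. By strong duality, either both optima are attained and equal, or the first program is unbounded and both sides of~\eqref{eq:exact} are infinite.
\endproof

\smallskip
Linear programs were used to bound growth factors in~\cite{BEU}, with constraints coming from determinant inequalities. The program above is exact because it follows all the singular values of all the residuals, and Lemma~\ref{lem:step} shows that~\eqref{eq:inter} and~\eqref{eq:det} are the only constraints on them. The dynamics resemble the cup game of Dietz and Sleator~\cite{DS}, in which one player pours water into cups and the other empties the fullest. That game produces harmonic numbers, as does the bound in~\cite{Townsend}. In GE there is an additional rule: the number of singular values above a level rises by at most one per step.

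For growth factors, where all $a_j=1$, it is best to take $z=e_1$. Condition~\eqref{eq:adm} then says that $\sum_ty_tc_t\geq1$ for every history with $n_0=0$. For example,
\[
W(\beta_1,\beta_2)=\beta_2^{-1},\qquad W(\beta_1,\beta_2,\beta_3)=\beta_3^{-1}\min\big(\beta_1^{-1},\beta_2^{-1/2}\big).
\]
In the second formula the only histories that matter are $(0,0,0,1)$ and $(0,1,2,1)$, with loads $(0,0,1)$ and $(1,2,0)$.

For larger $k$ it is convenient to count steps from the end. We say that step $t$ has {\em age} $m=k+1-t$, and we write $\bar c_m=c_{k+1-m}$ and $\bar y_m=y_{k+1-m}$. Two facts about histories will suffice.

\begin{lemma}
\begin{enumerate}
\item[(a)] If a history has its last zero at time $k-M$, then $\bar c_M=1$ and $\bar c_1+\cdots+\bar c_M\geq M$. If it has no zero, then its total load is at least $k+1-n_0$.
\item[(b)] If a set $Z$ of steps contains more than half of the last $M$ steps for some $M\leq k$, then there is a history with $n_0=0$ that has no load outside $Z$.
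\end{enumerate}
\label{lem:walk}
\end{lemma}

\begin{proof}
For (a), sum the identity $c_t=n_t-n_{t-1}+1$, which is valid when $n_{t-1}\geq1$, and use $n_k\geq1$. The step after the last zero goes from $0$ to $1$ and has load one. For (b), put $n_t=n_{t-1}+1$ for $t\in Z$ and $n_t=(n_{t-1}-1)_+$ otherwise. There are more increases than decreases in the last $M$ steps, so $n_k\geq1$.
\end{proof}

\subsubsection*{Example 1}
Suppose that $\beta_t=\beta\in(0,1]$ for all $t$. We claim that
\begin{equation}
\beta^{-\frac12\log_2(1+k/2)}\leq W(\beta,\ldots,\beta)\leq\beta^{-1-\frac12\log_2k}.
\label{eq:const}
\end{equation}
For the upper bound take $\bar y_1=1$ and $\bar y_m=\frac12\log_2\frac m{m-1}$ for $m\geq2$. These exponents decrease with $m$ and sum to $1+\frac12\log_2k$. Consider a history with $n_0=0$, and let $M$ be as in Lemma~\ref{lem:walk}(a). If $M=1$, then $\sum\bar y_m\bar c_m\geq\bar y_1=1$. Otherwise, one unit of load has age $M$, and the cheapest way to place the other $M-1$ units is two at a time on the ages $M-1,M-2,\ldots$. With $j=\lfloor M/2\rfloor$, this gives $\sum\bar y_m\bar c_m\geq2\sum_{m=j+1}^{2j}\bar y_m=1$.

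For the lower bound, and for each $M\leq k$, apply Lemma~\ref{lem:walk}(b) to the ages in $[M/2,M]$. Give the resulting history the weight $x_M=\frac12\log(1/\beta)\log_2\frac{M+2}{M+1}$. The weighted load at age $m$ is at most $2\sum_{M=m}^{2m}x_M=\log(1/\beta)$. Hence,~\eqref{eq:primal} holds with $\mu=\sum_{M\leq k}x_M$, which proves~\eqref{eq:const}.

\section{Complete pivoting with mistakes}
We now return to the entrywise notion of quality. Let
\[
\kappa(y)=\frac{(1+y)^{1+y}}{y^y}=\inf_{0<\eta<1}\frac{\eta^{-y}}{1-\eta},\qquad y\geq0.
\]
This function is increasing, with $\kappa(0)=1$, $\kappa(1)=4$, and $\log\kappa(y)\leq y+y\log(1+1/y)$.

\begin{theorem}
Let $y$ and $z$ be nonnegative with $\sum_jz_j=1$. There is a constant $C$ such that
\begin{equation}
\|A^{(k)}\|_{\max}\leq C\prod_{j=1}^{k+1}\varepsilon_j(A)^{z_j}\prod_{t=1}^k\beta_t^{-y_t}
\label{eq:entry}
\end{equation}
for all $A$, all $\beta$, and all pivots of entrywise quality $\beta$ if and only if $(y,z)$ is admissible. In that case one can take $C=\prod_t\kappa(y_t)$. Moreover,
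\begin{equation}
W(a,\beta)\leq W_{\max}(a,\beta)\leq\min\Big\{4^k\,W(a,\beta),\ e\,W\Big(a,\frac{\beta}{k+1}\Big)\Big\}.
\label{eq:sandwich}
\end{equation}
\label{thm:entry}
\end{theorem}

\begin{proof}
Fix a nonzero entry $A^{(k)}_{ij}$, and let $B$ be the submatrix of $A$ with rows $i_1,\ldots,i_k,i$ and columns $j_1,\ldots,j_k,j$. Given $\eta_1,\ldots,\eta_k\in(0,1)$, define $D=\operatorname{diag}(d_1,\ldots,d_{k+1})$ by
\[
T_t=\prod_{u<t}(1-\eta_u),\qquad d_t^2=\eta_tT_t\quad(t\leq k),\qquad d_{k+1}^2=T_{k+1}.
\]
Then $\sum_{u\geq t}d_u^2=T_t$. By comparison with the Frobenius norm, any matrix $N$ that vanishes in its first $t-1$ rows and columns satisfies
\begin{equation}
\|DND\|_2\leq T_t\|N\|_{\max}.
\label{eq:scale}
\end{equation}
GE on $DBD$ with diagonal pivots has residuals $DB^{(t)}D$ and pivots $d_t^2p_t$. By~\eqref{eq:scale}, these pivots have spectral quality $(\eta_t\beta_t)_t$. The case $t=1$ of~\eqref{eq:scale} shows that $\sigma_l(DBD)\leq\varepsilon_l(A)$ for every $l$. Therefore, with $\varepsilon(A)=(\varepsilon_1(A),\ldots,\varepsilon_{k+1}(A))$,
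\begin{equation}
|A^{(k)}_{ij}|\prod_{t=1}^k(1-\eta_t)\leq W\big(\varepsilon(A),(\eta_t\beta_t)_t\big).
\label{eq:transfer}
\end{equation}
Applying Theorem~\ref{thm:exact} and optimizing each $\eta_t$ gives~\eqref{eq:entry} with $C=\prod_t\kappa(y_t)$.

Loads are integers, so replacing each $y_t$ by $\min(y_t,1)$ preserves admissibility. This gives the factor $4^k$ in~\eqref{eq:sandwich}. The other upper bound is~\eqref{eq:transfer} with $\eta_t=1/(k+1)$.

For the lower bound in~\eqref{eq:sandwich}, use the matrices constructed in Theorem~\ref{thm:exact}. Spectral quality $\beta$ implies entrywise quality $\beta$, we have $\varepsilon_j\leq\sigma_j$, and the final residual has only one nonzero entry.

Finally, suppose that a history $\pi$ violates~\eqref{eq:adm}, with deficit $\delta>0$. Run the construction with $\mu=0$, weight $L$ on $\pi$, and no other weights. The resulting matrix has $\|A^{(k)}\|_{\max}=1$ and pivots of quality $\beta_t=e^{-Lc_t}$. It satisfies $\varepsilon_j(A)\leq1$ for $j\leq n_0$ and $\varepsilon_j(A)\leq e^{-L}$ for $j>n_0$. Hence,~\eqref{eq:entry} would give $1\leq Ce^{-\delta L}$, which fails for large $L$.
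\end{proof}

The upper bound involves only a $(k+1)\times(k+1)$ submatrix, so it also holds for GE on bounded functions of two variables.

By~\eqref{eq:exact} and~\eqref{eq:sandwich},
\[
\lim_{L\to\infty}W_{\max}(\beta_1^L,\ldots,\beta_k^L)^{1/L}=W(\beta).
\]
Thus $W$ is the exact law for severe mistakes in the entrywise setting as well. In Example~1, the true exponent of $1/\beta$ is $\frac12\log_2k+\mathcal{O}(1)$, whereas the exponent in~\cite{Townsend} is $\log k+\mathcal{O}(1)$.

We do not determine the best constant $C$ in~\eqref{eq:entry}, a problem that contains the classical growth problem for complete pivoting. When $\bar y_m=\mathcal{O}(1/m)$, our constant is $k^{\mathcal{O}(\log k)}$, and a quasi-polynomial factor is unavoidable by~\cite{SU}. For the exponents of Example~1 it is larger than Wilkinson's factor, so the gain over~\cite{Townsend} is in the dependence on the mistakes.

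\subsubsection*{Example 2}
Suppose that $a_j=q^j$ with $0<q<1$, as for an analytic function. Fix $p<1/2$ and $\beta>0$. Allow arbitrary pivots on a set $Z$ of $r$ steps that contains at most $pm$ of the last $m$ steps for every $m$, and require entrywise quality $\beta$ at the other steps. Then,
\[
q^{\,k+1-2r}\leq W_{\max}\leq q^{\,k-2r-\mathcal{O}(\sqrt{k\log k})},
\]
where the implied constant depends on $p$, $q$, and $\beta$. In other words, an arbitrarily bad pivot costs two steps, and moderate mistakes do not change the rate.

For the lower bound, consider the history that starts at $n_0=k+1-2r$, rises on $Z$, and falls elsewhere. It stays positive and has no load outside $Z$. Giving it a large weight satisfies~\eqref{eq:primal} with $\mu=\log a_{n_0}$.

For the upper bound, let $k$ be large, $s=\lceil\sqrt{k\log k}\rceil$, and $z=e_j$ with $j=k+2-2r-s$. Put $\bar y_m=0$ on $Z$, and $\bar y_m=\max\{1/s,\,1/((1-2p)m)\}$ elsewhere. By Lemma~\ref{lem:walk}(a), a history with a zero has load at least $(1-2p)M$ outside $Z$ in its last $M$ steps. A history with no zero and $n_0<j$ has load at least $s$ outside $Z$. Hence, $(y,z)$ is admissible. Since $\prod_t\kappa(y_t)\beta^{-y_t}=\exp\mathcal{O}((k/s+\log k)\log k)$, the bound follows from~\eqref{eq:entry}.

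\section{Mistakes with a limiting distribution}
A partial search makes mistakes of varying severity. The bound in~\cite{Townsend} responds to the average of $\log(1/\beta_t)$, so rare but severe mistakes can ruin it. The worst case is in fact governed by a bounded statistic.

\begin{theorem}
Let $\gamma_1,\gamma_2,\ldots\in(0,1]$. Suppose that the empirical distribution of $\gamma_1,\ldots,\gamma_k$ converges weakly to a probability measure $\nu$ on $[0,1]$ with $\nu(\{0\})<1/2$ and $\nu(\{1\})<1/2$. Let $\lambda>0$ be the unique solution of
\begin{equation}
\int\gamma^{1/(2\lambda)}\,d\nu(\gamma)=\frac12 .
\label{eq:lambda}
\end{equation}
If $a_j=j^{-\alpha}$ with $\alpha\geq0$, and $\beta_t=\gamma_{k+1-t}$, then
\[
W(a,\beta)=k^{\lambda-\alpha+o(1)},\qquad W_{\max}(a,\beta)\leq k^{\mathcal{O}(\log k)},\qquad k\to\infty.
\]
\label{thm:law}
\end{theorem}

\begin{proof}
As $\theta$ runs over $(0,\infty)$, the integral $\int\gamma^\theta d\nu$ decreases continuously and strictly from $1-\nu(\{0\})$ to $\nu(\{1\})$. Hence, $\lambda$ is well defined. By applying the hypothesis to initial segments, we also see that the empirical distribution of the pairs $(m/M,\gamma_m)$, $m\leq M$, converges weakly to $dx\times\nu$ on $[0,1]^2$.

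{\em Upper bound.} Put $\xi=\gamma^{1/(2\lambda)}$, $\xi_m=\gamma_m^{1/(2\lambda)}$, and $H=2\int\xi\log(1/\xi)\,d\nu\in(0,1)$. By~\eqref{eq:lambda}, as $M\to\infty$,
\[
E_M:=\frac2M\sum_{m\leq M}\Big(1-\frac{\xi_m}{m/M}\Big)_+\longrightarrow2\int(1-\xi+\x\log\xi)\,d\nu=1-H.
\]
Here the bounded function $(1-\xi/x)_+$ is continuous off the null set $x=0$, and its integral over $0<x<1$ is $1-\xi+\xi\log\xi$.

Since loads lie between $0$ and $2$, every history satisfies
\begin{equation}
\sum_{m\leq M}\frac{\xi_m}m\,\bar c_m\geq\sum_{m\leq M}\left[\frac{\bar c_m}M-2\Big(\frac1M-\frac{\xi_m}m\Big)_+\right]=\frac1M\sum_{m\leq M}\bar c_m-E_M .
\label{eq:price}
\end{equation}
Fix $0<\delta<H/2$, and choose $M_0$ so that $E_M\leq1-H+\delta$ for $M\geq M_0$. For $k\geq M_0$ set
\[
\bar y_m=\frac{\xi_m}{(H-2\delta)\,m}+\mathbf 1_{m<M_0},\qquad z=e_j,\qquad j=\lceil\delta k\rceil .
\]
To verify admissibility, we must show that $\sum\bar y_m\bar c_m\geq1$ whenever $n_0<j$. There are three cases, each using Lemma~\ref{lem:walk}(a).
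\begin{itemize}
\item If the last zero is at time $k-M$ with $M<M_0$, then $\bar y_M\bar c_M\geq1$.
\item If it is at time $k-M$ with $M\geq M_0$, then~\eqref{eq:price} is at least $H-\delta$.
\item If there is no zero, then the total load is at least $(1-\delta)k$, so~\eqref{eq:price} with $M=k$ is at least $H-2\delta$.
\end{itemize}

The averages of $\xi_m\log(1/\gamma_m)=2\lambda\,\xi_m\log(1/\xi_m)$ converge to $\lambda H$. Summation by parts therefore gives
\[
\sum_{m\leq k}\bar y_m\log\frac1{\gamma_m}=\Big(\frac{\lambda H}{H-2\delta}+o(1)\Big)\log k .
\]
Since $a_j\leq(\delta k)^{-\alpha}$ and $\delta$ is arbitrary, Theorem~\ref{thm:exact} gives $W\leq k^{\lambda-\alpha+o(1)}$. Since $\bar y_m=\mathcal{O}(1/m)$, Theorem~\ref{thm:entry} gives the bound on $W_{\max}$.

{\em Lower bound.} Fix $0<\lambda'<\lambda$ and consider the sets of ages
\[
Z_M=\big\{m<M:\ \gamma_m^{1/(2\lambda')}\leq m/M\big\}.
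\]
We have $|Z_M|/M\to1-\int\gamma^{1/(2\lambda')}d\nu>1/2$. By Lemma~\ref{lem:walk}(b), there is an $M_1$, independent of $k$, such that for each $M_1<M\leq k$ some history with $n_0=0$ has no load outside $Z_M$. Give this history the weight $x_M=\lambda'\log\frac M{M-1}$.

Age $m$ belongs to $Z_M$ only if $m<M\leq m\gamma_m^{-1/(2\lambda')}$. The weights telescope, so the weighted load at age $m$ is at most
\[
2\lambda'\log\big(\gamma_m^{-1/(2\lambda')}\big)=\log(1/\gamma_m).
\]
Thus~\eqref{eq:primal} holds with $\mu=\lambda'\log(k/M_1)+\log a_{k+1}$. The result follows on letting $\lambda'\to\lambda$.
\end{proof}

If $\beta_1,\beta_2,\ldots\in(0,1]$ are independent with law $\nu$, then reversing $(\beta_1,\ldots,\beta_k)$ does not change its distribution. Hence, $\log W/\log k\to\lambda-\alpha$ in probability.

Theorem~\ref{thm:law} also gives a threshold for the convergence of GE. For singular values of size $j^{-\alpha}$ with $\alpha>0$, the worst residual $W$ tends to zero if
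\[
\int\gamma^{1/(2\alpha)}\,d\nu(\gamma)>\frac12,
\]
and it tends to infinity if the reverse strict inequality holds. For constant spectral quality the threshold is $\beta=4^{-\alpha}$.

\subsubsection*{Example 3}
Let the $\beta_t$ be independent. If they are uniform on $(0,1)$, then~\eqref{eq:lambda} gives $\lambda=1/2$, so $W(\beta)=k^{1/2+o(1)}$.

Now suppose that $\mathbb{P}(\log(1/\beta_t)>x)=x^{-1/2}$ for $x\geq1$. The worst of $k$ such pivots typically has $\log(1/\beta_t)$ of order $k^2$, so the bound in~\cite{Townsend} is typically at least exponential in $k$. Nevertheless, $W(\beta)$ is polynomial in $k$, and the entrywise growth $W_{\max}(\beta)$ is $k^{\mathcal{O}(\log k)}$ with probability tending to one. This holds even if the matrix is chosen after the $\beta_t$ are known.

\section{Correcting mistakes is equivalent to revealing rank}\label{sec:rank}
Growth and approximation error are governed by one formula above. There is an elementary reason for this that applies to every pivoting strategy.

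By a {\em strategy} we mean any rule that specifies the permitted pivots of a nonzero residual and that ignores zero rows and columns. Once a residual is zero, all later residuals are defined to be zero.

\begin{proposition}
For any strategy, integers $r,s\geq1$, and constant $C$, the following are equivalent:
\begin{enumerate}
\item[(i)] For every $A$, any $r$ nonzero pivots followed by $s$ permitted pivots give $\|A^{(r+s)}\|_{\max}\leq C\|A\|_{\max}$.
\item[(ii)] For every $B$, any $s$ permitted pivots give $\|B^{(s)}\|_{\max}\leq C\varepsilon_{r+1}(B)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\varepsilon_{r+1}(A^{(r)})\leq\|A\|_{\max}$, statement (ii) implies (i). Conversely, write $B=E+XY$, where $X$ has $r$ columns, and for $\delta>0$ consider
\[
A=\begin{pmatrix}-\delta^2I_r&\delta Y\\ \delta X&E\end{pmatrix}.
\]
Pivoting on the first $r$ diagonal entries gives $A^{(r)}=0\oplus B$, so (i) yields $\|B^{(s)}\|_{\max}\leq C\|A\|_{\max}$. Let $\delta\to0$ and take the infimum over $E$.
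\end{proof}

Complete pivoting satisfies (ii) with $s=r$ and $C=4^r$. This follows from Theorem~\ref{thm:entry}, because $y=(1,\ldots,1)$ and $z=e_{r+1}$ are admissible by Lemma~\ref{lem:walk}(a). Partial pivoting fails (ii) for all $r$, $s$, and $C$, as one sees from $B=\operatorname{diag}(\delta I_s,1)$ with $\delta\to0$. Its failure to recover from arbitrary mistakes and its failure to give near-best low rank approximations are therefore the same defect, in line with the suggestion in~\cite{Townsend}.

\end{document}
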